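# An asymptotic form of weak self-organization for the Kohonen algorithm with wide Gaussian neighbourhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak self-organization, as proposed by Fort and Pagès, requires the attracting equilibria of the mean *ODE* of the Kohonen algorithm to be organized. We prove an asymptotic form of this requirement for every continuous positive density on a convex body of $\mathbb R^d$, $d\ge2$. Take a string of $n$ units with a Gaussian neighbourhood of width proportional to $n$, and any attracting equilibrium with distinct weights. Discard the inactive units, which together win a vanishing share of the stimuli. Then all but a vanishing fraction of the remaining units are Voronoï neighbours of both their network neighbours. For grids of dimension $k\le3$ with $k<d$, the active disorganized units are a vanishing fraction of the network, provided no two weights are closer than $\exp(-n^c)$. Convergence of the algorithm is not addressed.

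## Introduction

When the units and the stimuli both lie on a line, the Kohonen algorithm orders its weights and keeps them ordered [2], [1]. Fort and Pagès [6] asked what survives in higher dimension. Weakening a definition of [12], they called a state organized when adjacent units have adjacent Voronoï cells, and they distinguished two properties:

- *strong* self-organization: the organized states form an absorbing set, reached almost surely;
- *weak* self-organization: the algorithm converges, and all attracting equilibria of its *ODE* are organized.

They disproved the first for the nearest neighbour string in the plane. The survey [3, §5.1] takes the condition on equilibria alone as the definition of the second, and reports that no exact result about it is available.

The multi-dimensional results known to us are of another kind. For suitable neighbourhood functions, ordered configurations are hit with positive probability [5] and the constant gain chain is ergodic [11]. The stability of some explicit equilibria is studied in [10] and [7], which are the works closest to ours. None of this constrains an arbitrary attracting equilibrium. There is no formula for such a point, and the *ODE* has no potential [4].

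Our aim is to show that stability itself forces organization, when the neighbourhood is a wide Gaussian and the stimuli have a higher dimension than the network. Theorem 1 treats networks of dimension at most 3, with bounds that depend logarithmically on the least distance between two weights. Theorem 2 removes this dependence for strings of fixed relative width. Both theorems disregard units that almost never win and allow a vanishing fraction of exceptions. Neither applies to the nearest neighbour algorithm.

A wide neighbourhood makes every equilibrium smooth. This is not enough, because a smooth curve may be run through twice with its units interleaved. To exclude this, we observe that the trace of the Jacobian contains an energy carried by the Voronoï walls, which interleaving makes very large. A determinant argument bounds this energy at stable points, although the Jacobian is not symmetric. The convexity of the cells then turns the bound into organization.

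## 1 About the notion of organized unit

The unit set is $\mathbf I=\{1,\dots,n\}^k$, with $n\ge2$ and $k\in\{1,2,3\}$. We put $N=n^k$ and $s_i=i/n$.

The stimuli have a law $\mu$ whose density $f$ is continuous and positive on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. After a change of scale and origin, $0\in\Omega$ and $\operatorname{diam}\Omega\le1$. The letters $c,C$ denote positive constants that depend only on $\Omega$ and $f$ and may change from line to line.

**Definition 1** *A state is a family $x=(x_i)_{i\in\mathbf I}$ of pairwise distinct points of $\Omega$. Its Voronoï cells are*
$$V_i=\{\omega\in\mathbb R^d:\ |\omega-x_i|<|\omega-x_j|\ \text{ for all } j\ne i\}.$$
*Units $i$ and $j$ are Voronoï neighbours if $\overline V_i\cap\overline V_j\neq\emptyset$.*

**Definition 2** *Unit $i$ is organized if $\mathbf Z^k$ has a basis $(e_1,\dots,e_k)$ such that the $2k$ points $i\pm e_m$ belong to $\mathbf I$ and are Voronoï neighbours of $i$.*

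This is the condition of [6] read at one unit, with the basis allowed to depend on the unit. For a string it says that $i-1$ and $i+1$ are Voronoï neighbours of $i$.

We use the following notation:
$$\mu_i=\mu(V_i),\qquad \Delta_{ij}=|x_i-x_j|,\qquad \delta=\min_{i\ne j}\Delta_{ij},\qquad \rho(\omega)=\min_i|\omega-x_i|.$$
The *winner map* is defined almost everywhere by $s(\omega)=s_i$ on $V_i$. The *wall* between $i$ and $j$ is $W_{ij}=\overline V_i\cap\overline V_j\cap\Omega$. "Area" and $dS$ refer to $(d-1)$-dimensional measure.

**Definition 3** *The wall energy of a state is*
$$E=\sum_{\{i,j\}}\frac{|s_i-s_j|^2}{\Delta_{ij}}\int_{W_{ij}}\rho^2\,dS .$$

## 2 The Kohonen algorithm and its ODE

The neighbourhood function is the Gaussian of width $\alpha n$, with $0<\alpha\le1$:
$$\sigma_{ij}=\exp\big(-|s_i-s_j|^2/2\alpha^2\big).$$
A stimulus $\omega\in V_i$ moves each weight $x_l$ by $\varepsilon\sigma_{il}(\omega-x_l)$, where $\varepsilon$ is the gain. The mean *ODE* is $\dot x=h(x)$, where
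$$h_l(x)=\sum_i\sigma_{il}\int_{V_i}(\omega-x_l)\,d\mu(\omega).$$

An *equilibrium* is a state with $h(x)=0$. Its weights are barycentres of positive densities on $\Omega$, so they are interior points. If $g_i$ is the $\mu$-centroid of $V_i$, then $x_l=X(s_l)$, where
$$X(s)=\frac{\sum_i w_ie^{s\cdot s_i/\alpha^2}g_i}{\sum_i w_ie^{s\cdot s_i/\alpha^2}},\qquad w_i=\mu_ie^{-|s_i|^2/2\alpha^2},\qquad s\in[0,1]^k. \tag{1}$$
Differentiating such an average gives a covariance with $s_i/\alpha^2$. Hence
$$\|D^mX\|\le C\alpha^{-2m},\qquad m=1,2,3. \tag{2}$$

The hyperplanes bounding a cell are distinct and meet the interior of $\Omega$. So $h$ is $C^1$ near an equilibrium, and its derivative is obtained by moving the walls (see [7]). Under a perturbation $\xi=(\xi_l)$, the wall $W_{ij}$ advances into $V_j$ at the normal speed
$$v_{ij}(\omega)=\frac{(\omega-x_i)\cdot\xi_i-(\omega-x_j)\cdot\xi_j}{\Delta_{ij}} .$$
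Thus $\nabla h=K-M$, where $M$ multiplies $\xi_l$ by $M_l=\sum_i\sigma_{il}\mu_i\in(0,1]$, and
$$(K\xi)_l=\sum_i\sigma_{il}\sum_{j\ne i}\int_{W_{ij}}(\omega-x_l)\,v_{ij}\,f\,dS. \tag{3}$$
On $W_{ij}$ we have $|\omega-x_i|=|\omega-x_j|=\rho$. Therefore
$$\operatorname{tr}K=2\sum_{\{i,j\}}\frac{1-\sigma_{ij}}{\Delta_{ij}}\int_{W_{ij}}\rho^2f\,dS\ \ge\ cE. \tag{4}$$

**Definition 4** *An equilibrium is stable if $\nabla h$ has no eigenvalue with positive real part.*

Every attracting (asymptotically stable) equilibrium is stable in this sense.

## 3 A general result on the stable equilibria

**Theorem 1** *Let $k\le3$ and $d>k$. There is a constant $C$ such that, for all $n$ and $\alpha$, every stable equilibrium has the following properties, where*
$$\Lambda=\alpha^{-2}+\log(n/\delta).$$

*(a) Close units have close weights, and close stimuli mostly have close winners. Precisely, $|x_i-x_j|\le C\Lambda|s_i-s_j|$, and for all $y\in\mathbb R^d$ and $t>0$,*
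$$\mu\{\omega:\ |s(\omega+y)-s(\omega)|>t|y|\}\le (C\Lambda)^C/\sqrt t .$$

*(b) Let $0<\eta<1$ and $n\ge(C\Lambda/\eta)^C$. With at most $\eta N$ exceptions, every unit with $\mu_i\ge\eta/N$ is organized, with basis vectors of length at most $(C\Lambda/\eta)^C$.*

*(c) Suppose that an orthogonal projection of $X([0,1]^k)$ on some $k$-plane has measure $v>0$, and put $\theta=(v/C\Lambda)^C$. If $n\ge1/\theta$, then at least $\theta N$ units have $\mu_i\ge\theta/N$.*

In particular, there is $c>0$ such that the following holds for large $n$. If $\alpha\ge n^{-c}$ and $\delta\ge\exp(-n^c)$, then at most $n^{-c}N$ units have $\mu_i\ge n^{-c}/N$ without being organized. The units below this threshold together win with probability at most $n^{-c}$. The exceptions are few in number; we do not bound their probability of winning.

**Proof of the theorem:**

**Step 1: stability bounds the wall energy.** The inequality $\operatorname{tr}\nabla h\le0$ only bounds $E$ by a power of $n$. The next lemma does much better. It is a variant of the classical use of Jensen's formula for perturbation determinants [8].

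**Lemma 1** *Let $M$ be a diagonal matrix with entries in $[0,1]$, and let $K$ be a real matrix with singular values $\varsigma_j$. If $K-M$ has no eigenvalue with positive real part, then*
$$\operatorname{tr}K\le4B,\qquad\text{where } B=\sum_j\log(1+\varsigma_j).$$

*Proof.* For $|\zeta|<2$ put
$$g(\zeta)=\frac{\det(2-\zeta(K-M))}{\det(2+\zeta M)}=\det\big(1-\zeta(2+\zeta M)^{-1}K\big).$$
Then $g(0)=1$ and $g'(0)=-\frac12\operatorname{tr}K$. On the unit circle $\|\zeta(2+\zeta M)^{-1}\|\le1$. Weyl's inequality $|\det(1+T)|\le\prod_j(1+\varsigma_j(T))$ therefore gives $|g|\le e^B$ there.

Let $\zeta_m$ be the zeros of $g$ in the open unit disc, with multiplicity. Each $2/\zeta_m$ is an eigenvalue of $K-M$, so $\operatorname{Re}(1/\zeta_m)\le0$. The function
$$G(\zeta)=g(\zeta)\prod_m\frac{1-\bar\zeta_m\zeta}{\zeta_m-\zeta}$$
has no zero in the open disc, and satisfies $|G|\le e^B$ and $|G(0)|\ge1$. So $B-\log|G|$ is harmonic, nonnegative, and at most $B$ at the origin. Harnack's inequality gives $|G'(0)/G(0)|\le2B$. On the other hand,
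$$\operatorname{Re}\frac{G'(0)}{G(0)}=-\tfrac12\operatorname{tr}K+\sum_m(1-|\zeta_m|^2)\operatorname{Re}\frac1{\zeta_m}\le-\tfrac12\operatorname{tr}K.\qquad\square$$

To apply the lemma, we show that the matrix (3) is very close to one of small rank. Write
$$(K\xi)_l=\sum_i\sigma_{il}(\Phi_i-\phi_ix_l),$$
where $\Phi_i=\sum_j\int_{W_{ij}}\omega\, v_{ij}f\,dS$ and $\phi_i=\sum_j\int_{W_{ij}}v_{ij}f\,dS$. The convex set $V_i\cap\Omega$ has boundary area at most $C$. Hence $|\Phi_i|,|\phi_i|\le C|\xi|/\delta$ and $\|K\|\le CN^2/\delta$.

In the formula
$$\sigma_{il}=e^{-|s_i|^2/2\alpha^2}e^{-|s_l|^2/2\alpha^2}e^{z},\qquad z=s_i\cdot s_l/\alpha^2\in[0,k/\alpha^2],$$
replace $e^z$ by its Taylor polynomial of degree $p$. The new matrix has rank at most $(p+1)^k$. Each entry changes by at most
$$e^{-z}\sum_{m>p}z^m/m!\le2^{-p}e^{k/\alpha^2}.$$
This replacement turns $K$ into a matrix $K_0$ of rank at most $(d+1)(p+1)^k$, with
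$$\|K-K_0\|\le CN^2\,2^{-p}e^{k/\alpha^2}/\delta .$$
Some $p\le C\Lambda$ makes the right side at most $1/(dN)$. All but $C\Lambda^k$ singular values of $K$ are then at most $1/(dN)$, and each of the others contributes at most $C\Lambda$ to $B$. By (4) and Lemma 1,
$$E\le C\Lambda^{k+1}. \tag{5}$$

**Step 2: proof of (a).** The first inequality follows from (2). For the second, put
$$\Omega_r=\{\omega\in\Omega:\ \rho(\omega)\ge r,\ \operatorname{dist}(\omega,\partial\Omega)\ge r\}.$$
For $r\le1$, (2) shows that $\{\rho<r\}$ is covered by $C(\Lambda/r)^k$ balls of radius $2r$. Since $d>k$, its volume is at most $C\Lambda^kr$. This is the only use of $d>k$ in the proof.

We may therefore fix a large $L\le(C\Lambda)^C$ such that
$$E\le L,\qquad \|D^mX\|\le L\ \ (m=1,2,3),\qquad \mu(\Omega\setminus\Omega_r)\le Lr\ \ (r>0). \tag{6}$$

The pyramids with apex $x_i$ and base $W_{ij}$ lie in $\Omega$ and have disjoint interiors. Hence $\sum_{\{i,j\}}\Delta_{ij}\operatorname{area}(W_{ij})\le d\operatorname{vol}\Omega$. By the Cauchy–Schwarz inequality,
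$$\sum_{\{i,j\}}|s_i-s_j|\operatorname{area}(W_{ij}\cap\Omega_r)\le C\sqrt L/r .$$

We may assume $t\ge3$ and $t|y|\le\sqrt3$, since otherwise the claim is trivial. Then $|y|\le r:=t^{-1/2}$. For $\omega\in\Omega_{2r}$ the segment $[\omega,\omega+y]$ lies in $\Omega_r$. For almost every such $\omega$, the quantity $|s(\omega+y)-s(\omega)|$ is at most the sum of $|s_i-s_j|$ over the walls that the segment crosses. The points whose segment crosses $W_{ij}\cap\Omega_r$ fill a volume at most $|y|\operatorname{area}(W_{ij}\cap\Omega_r)$. So
$$\int_{\Omega_{2r}}|s(\omega+y)-s(\omega)|\,d\mu\le C\sqrt L\,|y|/r.$$
By Markov's inequality, the probability in (a) is at most $2Lr+C\sqrt L/(rt)\le CL/\sqrt t$.

**Step 3: how a typical stimulus leaves its cell.** In Steps 3 to 5, $q\ge L$ is a parameter and $r=q^{-3}$. We shall discard a bounded number of sets of stimuli, each of $\mu$-measure at most $Cq^{-2}$. The first is $\Omega\setminus\Omega_{2r}$.

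When working in the cell $V_i$, we write
$$\ell_j(z)=|z-x_j|^2-|z-x_i|^2=\Delta_{ij}^2-2(z-x_i)\cdot(x_j-x_i).$$
This affine function is positive on $V_i$ and equals $\Delta_{ij}^2$ at $x_i$. Therefore
$$\ell_j(\omega)\ge q^{-3}\Delta_{ij}^2\quad\text{for all } j\neq i \tag{7}$$
on the image of $V_i\cap\Omega$ under the homothety of centre $x_i$ and ratio $1-q^{-3}$. This image misses at most a fraction $dq^{-3}$ of the volume of $V_i\cap\Omega$. We discard the stimuli for which (7) fails.

Let $|y|\le r$ and $Q>0$. We call $\omega\in V_i\cap\Omega_{2r}$ *$Q$-bad for $y$* if the segment $[\omega,\omega+y]$ meets a wall $W_{ij}$ for which
$$\ell_j(\omega)<|s_j-s_i|^2/Q .$$

**Lemma 2** *Choose for each unit a vector $y_i$ with $|y_i|\le r$. The stimuli that are $Q$-bad for the vector of their own cell have measure at most $q^8/Q$.*

*Proof.* The distance from $\omega$ to the hyperplane $\{\ell_j=0\}$ is $\ell_j(\omega)/2\Delta_{ij}$. So the points of $V_i$ made bad by $W_{ij}$ lie in a prism with direction $y_i$, base $W_{ij}\cap\Omega_r$ and height $|s_j-s_i|^2/(2Q\Delta_{ij})$. The volumes of these prisms add up to at most $E/(Qr^2)\le q^7/Q$. Finally $f\le q$, as $L$ is large. $\square$

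We shall use the lemma through one remark. If $\omega$ is not $Q$-bad for $y$ and $[\omega,\omega+y]$ meets $W_{ij}$ at $z$, then $\ell_j(z)=0$, so
$$|s_j-s_i|^2/Q\le\ell_j(\omega)=2(z-\omega)\cdot(x_j-x_i)\le2\,|y\cdot(x_j-x_i)|. \tag{8}$$

**Step 4: a typical cell is large wherever the map is degenerate.** Let $A=DX(s_i)$ have singular values $a_1\ge\dots\ge a_k$, and put $a_m=0$ for $m>k$. Choose an orthonormal basis $(\nu_m)$ of $\mathbb R^d$ with $|A^T\nu_m|=a_m$, and set
$$t_m=\frac{q^{-12}}{1+na_m}.$$
Applying Lemma 2 $2d$ times, we discard the stimuli that are $q^{10}$-bad for one of the vectors $\pm t_m\nu_m$ of their cell.

Since $|s_j-s_i|\ge1/n$, Taylor's formula gives
$$2t_m|\nu_m\cdot(x_j-x_i)|\le2t_m(na_m+q)|s_j-s_i|^2<q^{-10}|s_j-s_i|^2 .$$
Let $\omega\in V_i$ be a stimulus that has not been discarded. By (8), none of the segments $[\omega,\omega\pm t_m\nu_m]$ leaves $V_i$. So $V_i\cap\Omega$ contains their convex hull, and
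$$N\mu_i\ge cN\prod_mt_m\ge\frac{c\,q^{-12d-2}}{a_k+1/n}.$$
Put $\kappa=q^{-12d-4}$ and assume $n\ge1/\kappa$. We have proved:
$$\text{if } \mu_i\le q/N \text{ and } V_i \text{ contains an undiscarded stimulus, then } a_k\ge\kappa. \tag{9}$$

**Step 5: proof of (b).** Define in turn
$$\gamma=q^{-4}\kappa^2,\qquad R_0=q^4\gamma^{-3/2},\qquad b=\frac{\gamma}{16R_0},$$
$$Q=q^{10}(R_0/b)^k,\qquad \lambda=\frac{R_0}{n\kappa},\qquad R=2qQn\lambda .$$
The numbers $1/\gamma$, $R_0$, $1/b$, $Q$, $n\lambda$ and $R$ do not depend on $n$ and are at most $q^C$.

Let $\mathbb B$ be the ball of radius $R_0$ about the origin of $\mathbb R^k$. For a unit with $a_k\ge\kappa$, put
$$p(z)=nA^T(z-x_i),\qquad y_i(w)=\tfrac1nA(A^TA)^{-1}w\quad(w\in\mathbb B).$$
For the other units put $y_i(w)=0$. We have $|y_i(w)|\le\lambda$, and $\lambda\le r$ once $n\ge q^C$. When $a_k\ge\kappa$, we also have $p(\omega+y_i(w))=p(\omega)+w$.

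Our last discarded set consists of the stimuli that are $Q$-bad for $y_i(w)$ on at least a fraction $(b/R_0)^k$ of the $w\in\mathbb B$. By Lemma 2, Fubini's theorem and Markov's inequality, it has measure at most $q^{-2}$. For any remaining $\omega$, every ball of radius $b$ in $\mathbb B$ contains a $w$ such that $\omega$ is not $Q$-bad for $y_i(w)$.

Now let $i$ be a unit at distance more than $R$ from the border of $\mathbf I$, with $\mu_i\le q/N$, whose cell contains an undiscarded stimulus $\omega$. By (9), $a_k\ge\kappa$. We show that $i$ is organized.

*A quadratic model.* Consider the symmetric form
$$H(u,u')=Au\cdot Au'-(\omega-x_i)\cdot D^2X(s_i)(u,u'),$$
and write $H(u)=H(u,u)$. Its norm is at most $2q^2$. For $u\in\mathbf Z^k$ with $|u|\le R$, and for $|z-\omega|\le\lambda$, we claim that
$$\big|n^2\Delta_{i,i+u}^2-|Au|^2\big|\le b,\qquad \big|n^2\ell_{i+u}(z)-H(u)+2p(z)\cdot u\big|\le b. \tag{10}$$
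Indeed, Taylor's formula bounds both errors by $C(q^2R^3/n+q\lambda R^2)$, which is at most $b$ once $n\ge q^C$.

Adding (7) for $j=i+u$ and $j=i-u$ and using (10), we get $H(u)\ge(q-2)\gamma|u|^2$ for these $u$. Rounding a real vector of length $R/2$ to the lattice changes $H$ by at most $4q^2R$, and $\gamma R\ge q^4$. Hence
$$H(u)\ge\gamma|u|^2\quad\text{for all } u\in\mathbb R^k .$$
Taking for $u$ the coordinate vectors and their opposites in (10), we also get $|p(\omega)|\le Cq^2$.

*The basis.* Since $k\le3$, $\mathbf Z^k$ has a basis $(e_1,\dots,e_k)$ that achieves the successive minima of $H$ (see [9]). Thus $e_m$ minimizes $H$ among the lattice vectors outside the span of $e_1,\dots,e_{m-1}$. In particular $H(e_m)\le2q^2$, so $|e_m|^2\le2q^2/\gamma$.

Let $e=\pm e_m$ and $u\in\mathbf Z^k\setminus\{0,e\}$. One of $u$ and $e-u$ lies outside that span, and the other is nonzero. Therefore
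$$H(u)-H(u,e)=\tfrac12\big(H(u)+H(e-u)-H(e)\big)\ge\gamma/2 .$$
For $|u|\ge R_0$, the left side is also at least $\gamma|u|^2-2q^2|e||u|\ge\gamma|u|^2/2$. So in all cases it is at least $8b|u|$.

Identify $H$ with its matrix, and let $p$ lie in the ball of radius $b$ centred at $\frac12He+2be/|e|$. Then
$$H(e)-2p\cdot e\le-2b,\qquad H(u)-2p\cdot u\ge2b\quad(u\in\mathbf Z^k\setminus\{0,e\}). \tag{11}$$

*The wall.* The translate of this ball by $-p(\omega)$ lies in $\mathbb B$. So there is $y=y_i(w)$ such that $\omega$ is not $Q$-bad for $y$ and $p(\omega+y)$ satisfies (11).

By (10), $\ell_{i+e}(\omega+y)<0$. The segment $[\omega,\omega+y]$ therefore meets some wall $W_{ij}$. By (8), $|s_j-s_i|^2/Q\le2\lambda q|s_j-s_i|$, that is, $|j-i|\le R$.

If $j\ne i+e$, then (10) and (11) make $\ell_j$ positive at $\omega+y$. It is also positive at $\omega$, so it cannot vanish on the segment. Hence $j=i+e$. This holds for all $2k$ choices of $e$, so $i$ is organized.

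*Counting.* At most $N/q$ units have $\mu_i>q/N$. For $n\ge q^C$, at most $N/q$ units lie within distance $R$ of the border. Any other unit that is not organized has had all its stimuli discarded. The discarded set has measure at most $Cq^{-2}$, so at most $CN/q$ such units have $\mu_i\ge1/(qN)$. Taking $q=CL/\eta$ proves (b).

**Step 6: proof of (c).** Cut $[0,1]^k$ into closed cubes of side $\tau$, where $1/\tau$ is an integer. Call a cube *singular* if it touches the boundary, or if it contains a point where the least singular value of $DX$ is at most $\tau$.

Project the images of the singular cubes on the given $k$-plane. Each projection has diameter at most $CL\tau$. There are at most $C\tau^{1-k}$ cubes of the first kind. For a cube of the second kind, the projection has width at most $CL\tau^2$ in some direction. So the $\tau^2$-neighbourhoods of all these projections have total measure at most $CL^k\tau$.

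Choose $\tau$ of order $v/L^k$ so that this measure is less than $v$. Then some point $z$ of $X([0,1]^k)$ is at distance at least $\tau^2$ from the image of every singular cube.

If $n\ge CL/\tau^2$, some weight lies within $\tau^2/4$ of $z$. Every stimulus in the ball $B(z,\tau^2/4)$ then has its winning weight within $3\tau^2/4$ of $z$, so its winner lies in no singular cube. By the convexity of $\Omega$, this ball has measure at least $\beta=c\tau^{2d}$.

Let $i$ be such a winner and $\omega\in V_i\cap\Omega$. The inequalities $\ell_j(\omega)>0$ for the $2k$ nearest lattice neighbours of $i$ give $|A^T(\omega-x_i)|\le CL^2/n$. Hence $\mu_i\le C(L^2/\tau)^k/N$.

The units with $\mu_i<\beta/2N$ carry a mass at most $\beta/2$. Therefore at least $c\beta(\tau/L^2)^kN$ units have $\mu_i\ge\beta/2N$. This proves (c). $\square$

## 4 The Kohonen string

For $k=2,3$ we have not excluded that $\delta$ is extremely small, nor that the map is flattened so that $v$ is small. For strings, stability excludes both.

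**Theorem 2** *Let $k=1$ and $d\ge2$. There is $c_0>0$ with the following property. Fix $\alpha\in(0,1]$, and call a unit active if $\mu_i\ge n^{-1-c_0}$. For all large $n$, at every stable equilibrium:*

- *the inactive units together win with probability at most $n^{-c_0}$;*
- *at least $n^{1-o(1)}$ units are active;*
- *all but at most $n^{1-c_0}$ of the active units $i$ are Voronoï neighbours of both $i-1$ and $i+1$.*

*The $o(1)$ is uniform over the stable equilibria. In particular, the proportion of organized units among the active ones tends to 1.*

**Proof of the theorem:** Constants may now depend on $\alpha$. The weights are barycentres of densities bounded by $C$, so they lie at distance at least $c$ from $\partial\Omega$.

**Step 1: an isolated cluster has large walls.**

**Lemma 3** *Let $S$ be a set of at least two units whose weights have diameter $D_S$, and let $z$ be one of these weights. Suppose that $t\ge100D_S$, that $B(z,t)\subset\Omega$, and that only units of $S$ win in this ball. Then*
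$$E\ge c\,t^{d+1}D_S\min_{i\ne j\in S}\frac{|s_i-s_j|^2}{\Delta_{ij}^2}.$$

*Proof.* Take $j_+,j_-\in S$ with $x_{j_+}-x_{j_-}=D_Se$ and $|e|=1$. For $u\perp e$ with $t/40\le|u|\le t/20$, consider the segment with endpoints $z+u\pm te/2$. It lies in the ball, and $\rho\ge t/100$ on it.

Let $i$ win at $z+u+te/2$. Comparing $i$ with $j_+$ gives
$$t\,e\cdot(x_{j_+}-x_i)\le D_S^2+2|u|D_S\le tD_S/4 .$$
The symmetric inequality holds at the other endpoint. So the $\Delta_{ij}$ of the walls crossed by almost every such segment add up to at least $D_S/2$. Integrating over $u$, we obtain
$$\sum_{\{i,j\}\subset S}\Delta_{ij}\int_{W_{ij}}\rho^2\,dS\ge c\,t^{d+1}D_S ,$$
and the lemma follows. $\square$

**Step 2: the string does not collapse.** Let $D$ be the diameter of the set of all weights. We show that
$$D\ge c\,(1+E)^{-3}. \tag{12}$$
We may assume that $D$ is smaller than a suitable constant.

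First, $n\Delta_{i,i+1}\le CD^{2/3}$ for every $i$. This is obvious if $D\le n^{-3}$. Otherwise put $\tau=\lceil nD^{1/3}\rceil/n$, and choose three points $s_j,\ s_j+\tau,\ s_j+2\tau$ of the network whose span contains $[s_i,s_{i+1}]$. Let $P$ be the quadratic polynomial that interpolates $X$ at these points. On their span, $|P'|\le CD/\tau$ and, by (2), $|X'-P'|\le C\tau^2$. Both bounds are at most $CD^{2/3}$.

It follows that $\Delta_{ij}\le CD^{2/3}|s_i-s_j|$ for all $i,j$. Lemma 3 with $S=\mathbf I$ and $t=c$ gives $E\ge cD^{-1/3}$, which proves (12).

Stability implies $\operatorname{tr}K\le\operatorname{tr}M\le dn$. With (4) and (12), this gives the crude bounds
$$E\le Cn,\qquad D\ge cn^{-3}. \tag{13}$$

**Step 3: a very small ball contains few weights.** Fix $\vartheta>0$, and put $m=\lceil\vartheta\log n\rceil$ and $b=n^{-m-4}$. Let $z$ be a weight. We claim that, for large $n$, fewer than $m$ weights lie within distance $b$ of $z$.

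With the notation of (1), let
$$F(s)=\sum_iw_ie^{ss_i/\alpha^2}(g_i-z).$$
On $[0,1]$, $F$ equals $X-z$ times a factor between $c$ and $C$. Also $|F^{(m)}|\le C\alpha^{-2m}$, with $C$ independent of $m$.

If the claim fails, then $|F|\le Cb$ at $m$ points that are at least $1/n$ apart. Lagrange interpolation at these points gives
$$\sup_{[0,1]}|F|\le C\Big(m\,n^{m-1}b+\frac{\alpha^{-2m}}{m!}\Big)=o(n^{-3}).$$
This contradicts (13).

**Step 4: the weights are separated.** Let $z$ belong to a closest pair of weights. Let $0<r_1\le r_2\le\cdots$ be the distances from $z$ to the other weights, so that $r_1=\delta$. Put $t_l=\min(r_l,b)$. By Step 3, $t_m=b$. We claim that, for large $n$,
$$t_l\ge t_{l+1}^{\,d+2},\qquad 1\le l<m .$$

This is clear if $t_l\ge t_{l+1}/600$. Otherwise $t_l=r_l$. Let $S$ consist of the unit of $z$ and the $l$ nearest other units. Then $D_S\le2t_l$, and only units of $S$ win in $B(z,t_{l+1}/3)$. Lemma 3 and (13) give
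$$Cn\ge E\ge \frac{c\,t_{l+1}^{\,d+1}}{n^2D_S}\ge\frac{c\,t_{l+1}^{\,d+1}}{2n^2t_l}.$$
Since $t_{l+1}\le n^{-4}$, the claim follows.

By iteration,
$$\log(1/\delta)\le(d+2)^m(m+4)\log n\le n^{\vartheta\log(d+2)+o(1)}.$$
As $\vartheta$ is arbitrary, $\Lambda=n^{o(1)}$, uniformly over the stable equilibria.

**Step 5: conclusion.** Now (5) gives $E\le n^{o(1)}$, and (12) gives $D\ge n^{-o(1)}$. The curve $X([0,1])$ has a projection of length at least $D$. By Theorem 1(c), at least $n^{1-o(1)}$ units have $\mu_i\ge n^{-1-o(1)}$, and these units are active.

Take $c_0=1/2C$, where $C$ is the constant of Theorem 1. Then part (b) applies with $\eta=n^{-c_0}$ for large $n$, and gives the third assertion. The first assertion is immediate from the definition of an active unit. $\square$

## 5 Two examples

**A string in a rectangle.** The theorems do not assert that stable equilibria exist. Here is a fixed density for which they exist for every $n$. It is a version, uniform in $n$, of the dimension selection effect of [10] and [7].

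Fix $\alpha$, and let $\mu$ be uniform on $[0,1]\times[-b,b]$. For uniform stimuli on $[0,1]$, the one-dimensional algorithm has a unique increasing equilibrium $(a_i)$, and it is attracting [3, Theorem 2]. By uniqueness it is symmetric about $1/2$.

We first check that $a_{i+1}-a_i\ge c/n$. The one-dimensional winner map is monotone, so (1) shows that $X'$ lies between two constant multiples of
$$\Gamma=\iint_{[0,1]^2}(\omega-\omega')\big(s(\omega)-s(\omega')\big)\,d\omega\,d\omega'.$$
If $a_n-a_1\ge1/2$, this forces $\Gamma\ge c$. Otherwise units $1$ and $n$ win on $[0,1/4]$ and $[3/4,1]$, and again $\Gamma\ge c$.

The state $x_i=(a_i,0)$ is an equilibrium in the rectangle. By (3), its Jacobian splits into the one-dimensional Jacobian and the vertical block
$$\xi\mapsto\Big(-M_l\xi_l+\frac{b^2}{3}\sum_i(\sigma_{il}-\sigma_{i+1,l})\frac{\xi_i-\xi_{i+1}}{a_{i+1}-a_i}\Big)_l .$$
Use the norm $\max|\xi_l|+n\max|\xi_{l+1}-\xi_l|$. The second term has operator norm $O(b^2)$, and $(\zeta+M)^{-1}$ is bounded for $\operatorname{Re}\zeta\ge0$. Both bounds are uniform in $n$. So for $b\le b_0(\alpha)$ the equilibrium is stable for every $n$.

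**Equal dimensions.** When $d=k$, stability need not force organization, at least in the periodic version of the model.

Take a ring of $n$ units, with $n$ odd, and uniform stimuli on $\mathbb R/\mathbf Z$. Differences $\omega-x_l$ are measured along the shorter arc. For $|j|<n/2$, let
$$\sigma_{l,l+j}=\chi(j/n)\,e^{-j^2/2\alpha^2n^2}.$$
Here $\chi$ is a smooth even cut-off with values in $[0,1]$, equal to $1$ near $0$ and supported in $(-1/5,1/5)$.

By symmetry, the doubly wound state $x_j=2j/n$ is an equilibrium. Every unit wins with probability $1/n$. The Voronoï neighbours of $j$ are $j\pm(n+1)/2$, so no unit is organized when $n\ge5$.

**Proposition 1** *For small $\alpha$ and all sufficiently large odd $n$, every eigenvalue of $\nabla h$ at this state is negative, except for the simple eigenvalue $0$ due to rotations.*

*Proof.* Let $S(\varphi)=\sum_j\sigma_{0j}e^{\mathrm ij\varphi}$. Displace the weight located at $m/n$ by $e^{\mathrm im\theta}$, where $\theta\in2\pi\mathbf Z/n$. By (3), this is an eigenvector, with eigenvalue
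$$\tfrac1n\big[S(2\theta)\cos^2(\theta/2)+2\sin\theta\;S'(2\theta)-S(0)\big].$$
Modulo $2\pi$, write $\theta=\varphi/2$ or $\theta=\varphi/2+\pi$, with $|\varphi|\le\pi$. Put $t=(\alpha n\varphi)^2/2$.

The effect of the cut-off is exponentially small in $\alpha^{-2}$. So for small $\alpha$, and then large $n$, Poisson summation gives
$$\Big|\frac{S(\varphi)}{S(0)}-e^{-t}\Big|\le\alpha^3,\qquad \Big|\frac{\varphi S'(\varphi)}{S(0)}+2te^{-t}\Big|\le\alpha^3 .$$
There are three cases.

- If $\theta=\varphi/2$ and $0<n|\varphi|<\pi$, then $\sin\theta\;S'(\varphi)\le0$ term by term, so the bracket is negative.
- If $\theta=\varphi/2$ and $n|\varphi|\ge\pi$, the bracket is at most $S(0)\big(e^{-\pi^2\alpha^2/2}+2\alpha^3-1\big)<0$.
- If $\theta=\varphi/2+\pi$, the bracket is at most $S(0)\big((\alpha n)^{-2}+2/e+2\alpha^3-1\big)<0$. $\square$

## References

[1] C. Bouton, G. Pagès, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, *Stoch. Proc. Appl.*, 47, 1993, pp. 249-274.

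[2] M. Cottrell, J.-C. Fort, Étude d'un processus d'auto-organisation, *Ann. Inst. H. Poincaré*, 23, 1987, pp. 1-20.

[3] M. Cottrell, J.-C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, 21, 1998, pp. 119-138; arXiv:0704.1696.

[4] E. Erwin, K. Obermayer, K. Schulten, Self-organizing maps: ordering, convergence properties and energy functions, *Biol. Cybern.*, 67, 1992, pp. 47-55.

[5] J. A. Flanagan, Self-organisation in Kohonen's SOM, *Neural Networks*, 9, 1996, pp. 1185-1197.

[6] J.-C. Fort, G. Pagès, About the Kohonen algorithm: strong or weak self-organization?, *Proc. ESANN 1995*, D-Facto, pp. 9-14.

[7] J.-C. Fort, G. Pagès, On the a.s. convergence of the Kohonen algorithm with a general neighborhood function, *Ann. Appl. Probab.*, 5, 1995, pp. 1177-1216.

[8] I. C. Gohberg, M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., 1969.

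[9] P. Q. Nguyen, D. Stehlé, Low-dimensional lattice basis reduction revisited, *ACM Trans. Algorithms*, 5, 2009, article 46.

[10] H. Ritter, K. Schulten, Convergence properties of Kohonen's topology conserving maps: fluctuations, stability, and dimension selection, *Biol. Cybern.*, 60, 1988, pp. 59-71.

[11] A. A. Sadeghi, Convergence in distribution of the multi-dimensional Kohonen algorithm, *J. Appl. Probab.*, 38, 2001, pp. 136-151.

[12] Th. Villmann, R. Der, Th. Martinetz, A novel approach to measure the topology preservation of feature maps, *Proc. ICANN 94*, Springer, 1994, pp. 298-301.
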